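# Optimal Convergence Exponents for Synthetic Counterfactual Networks, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic counterfactual network imputes the post-intervention link probabilities of a target network from a fixed number of donor networks that share no individuals with it. For Lipschitz graphons on a $d$-dimensional latent space, under convex hull, comonotonicity and rigidity conditions, Hsiang (2026) bounds the largest imputation error by $N^{-1/(\max\{d,2\}(d+2))}$ up to logarithms, where $N$ is the smallest network size. That guarantee requires global solutions of nonconvex Gromov–Wasserstein problems. Under the same assumptions, we construct a polynomial-time estimator whose error is of order $(\log N/N^2)^{1/(2d+2)}$ for $d\ge2$, and we prove that this rate is minimax optimal, logarithm included. For $d=1$ the answer depends on the joint law of the two periods. If that law is unrestricted, as in the original assumptions, the minimax rate is $N^{-2/5}$ up to logarithms. If distinct pairs of individuals have conditionally independent link histories, it is $(\log N/N)^{1/2}$. The estimator needs neither $d$ nor the constants in the assumptions.

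## 1 Introduction

A policy can change who is connected to whom. The arrival of microfinance in Indian villages, for instance, altered informal ties even among households that were unlikely to borrow (Banerjee et al., 2024). To predict such changes in a village that has not been treated, one must borrow information from other villages, which have different residents and different rules of link formation.

Hsiang (2026) shows how to do this. Each network is denoised, each donor is aligned with the target by Gromov–Wasserstein transport, and the aligned donors are combined with synthetic control weights. The main large sample result, Theorem 4 of that paper, is

$$
\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}=O_p\Big((\log N)^{\frac{3}{2(d+2)}}\,N^{-\frac{1}{\max\{d,2\}(d+2)}}\Big).
$$

Here $P_G^{(1)}$ is the target's matrix of counterfactual link probabilities, $N$ is the size of the smallest network, and $d$ is the latent dimension. The exponent decays quadratically in $d$, and the theorem applies to global minimizers of a nonconvex problem. This leads to our question:

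> *How accurately can every counterfactual link probability be recovered, and can that accuracy be reached in polynomial time?*

We determine the optimal exponent in every dimension under the hypotheses of that theorem, and attain it with a new estimator. The table lists the exponent $a$ in the error $N^{-a}$, ignoring logarithms.

| Latent dimension | Hsiang (2026) | This paper, same assumptions | This paper, independent dyads |
|---|---|---|---|
| $1$ | $1/6$ | $2/5$ | $1/2$ |
| $2$ | $1/8$ | $1/3$ | $1/3$ |
| $3$ | $1/15$ | $1/4$ | $1/4$ |
| $d\ge2$ | $1/(d(d+2))$ | $1/(d+1)$ | $1/(d+1)$ |

Theorem 1 gives the upper bounds. Theorem 2 shows that no estimator improves the last two columns uniformly over the model class.

For $d\ge2$, the lower bound holds even when all latent characteristics are observed. The lack of a node correspondence therefore costs nothing in the rate.

For $d=1$, dependence over time matters. The original assumptions make links conditionally independent within each period and leave the relation between periods open. We show that noise in one period can then conceal signal in the other, which holds the exponent to $2/5$. In this one case our upper and lower bounds differ, by a factor $(\log N)^{3/5}$. In all other cases they agree up to constants.

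The results are asymptotic, and we make no claim about performance at moderate network sizes. We also do not determine the exact rate of the original estimator.

### Literature Review

The closest work is Hsiang (2026), which extends synthetic control (Abadie et al., 2010) to unaligned networks through the Gromov–Wasserstein framework of Mémoli (2011). We take from it the model, the assumptions, the weight-fitting step and the division of the error into three channels. Parts (i) and (ii) of our Lemma 1 are also from that paper, and we include a short proof of them.

Our denoising step uses the pseudo-distance of Zhang et al. (2017). Zeleneev (2026) proves max-norm consistency for a related smoother. The comparison of feasible and oracle kernel weights follows Deaner et al. (2025) and Hsiang (2026). Averaging over row and column neighbors together is studied for matrix completion by Sadhukhan et al. (2024). The device of estimating a squared norm by an inner product with a nearest neighbor comes from Issartel (2021).

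On alignment, Wang et al. (2025) combine smoothing with Gromov–Wasserstein transport for transfer between unaligned graphs, and prove stability of entropic couplings. Zhang et al. (2024) and Leung et al. (2026) give convergence rates for the Gromov–Wasserstein value. These results do not bound the error for each individual. Zhang (2018) obtains consistent polynomial-time graph matching in Frobenius norm by enumerating matches for a few artificial seeds. Our search also enumerates seed matches. It then refines them over a sequence of scales, using the farthest-point rule of Gonzalez (1985). Our rank calibration is a quantile-to-quantile transform of the kind used by Athey and Imbens (2006).

Two of our three lower bounds adapt known phenomena: the sup-norm rate of nonparametric regression (Stone, 1982), and the $(\log N/N)^{1/2}$ limit on locating every node (Giraud et al., 2023). We are not aware of a precedent for the third, which gives the exponent $2/5$.

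Section 2 describes the estimator, Section 3 states the population assumptions, and Section 4 gives the large sample theory. Proofs are in the Appendix.

## 2 Synthetic Counterfactual Networks by Profile Matching

### 2.1 Setting

There are $G\ge2$ networks, with $G$ fixed. Networks $g<G$ are donors and network $G$ is the target. Network $g$ has $N_g$ individuals, and we write $N=\min_gN_g$ and $N_{\max}=\max_gN_g$.

We work directly in the reference coordinates of Hsiang (2026). Individual $i$ of network $g$ has an unobserved coordinate $\xi_{g,i}\in\Xi\subset\mathbb R^d$. The link probabilities in period $w\in\{0,1\}$ are

$$
P^{(w)}_{g,ij}=f_g^{(w)}(\xi_{g,i},\xi_{g,j}).
$$

We observe the symmetric adjacency matrices $A_g^{(0)}$ for $g\le G$ and $A_g^{(1)}$ for $g<G$, with their diagonals set to zero. The estimand is $P_G^{(1)}$.

**Assumption 1 (Sampling).** The $\xi_{g,i}$ are independent with a common law $\mu$. For each $w$ separately, conditional on all coordinates, the links $A^{(w)}_{g,ij}$, $i<j$, are independent across pairs and networks, and are Bernoulli with means $P^{(w)}_{g,ij}$.

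We say that *dyads are independent* if, in addition, within each donor the pairs $(A^{(0)}_{g,ij},A^{(1)}_{g,ij})$, $i<j$, are conditionally independent given the coordinates. This still allows any amount of persistence in a given link.

### 2.2 Challenges and Conceptual Solutions

Three obstacles stand between the existing bound and the optimal one.

First, smoothing over the neighbors of one endpoint at bandwidth $h$ uses about $Nh^d$ links. We smooth over both endpoints, which uses about $(Nh^d)^2$. We must then control the dependence between the estimated neighborhoods and the links being averaged.

Second, a transport objective controls the average misalignment, while the max norm depends on the worst one. The existing proof converts a root mean square error $s$ into a uniform error $s^{2/(d+2)}$. We use the coupling only as a frame of reference. It allows us to compare the profile of distances seen from a donor individual with the profile seen from a target individual. We then match each target individual to the closest donor profile. Since every comparison averages over the whole coupling, the uniform error is of order $s$ plus a sampling term.

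Third, the Gromov–Wasserstein problem is nonconvex. We show that distances to a few anchors determine coordinates stably. Once the anchors are matched, alignment is a linear transport problem. The anchor matches can be found by repeatedly halving a search radius.

### 2.3 Algorithm

The estimator has one switch. The default $\iota=1$ is valid under Assumption 1. The choice $\iota=0$ is for independent dyads. Ties are broken by any fixed rule.

**Step 0. Distances and denoising.** Treat each network separately. Put $n=N_g$, $e_n=(\log n/n)^{1/2}$, $V=\{1,\dots,\lfloor n/2\rfloor\}$ and $U=[n]\setminus V$. For $i\ne k$, let

$$
\hat H_g(i,k)=\frac1{|U|}\sum_{u\in U}A^{(0)}_{g,iu}A^{(0)}_{g,ku},\qquad
\hat\Delta_g(i,k)=\max_{l\ne i,k}|\hat H_g(i,l)-\hat H_g(k,l)|.
$$

Set $\hat\Delta_g(i,i)=0$. Set $\hat H_g(i,i)=\hat H_g(i,i')$, where $i'\ne i$ minimizes $\hat\Delta_g(i,\cdot)$. The estimated squared internal distance is

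$$
\hat D_g(i,k)=\hat H_g(i,i)+\hat H_g(k,k)-2\hat H_g(i,k).
$$

Let $\hat m(h)=\min_i\sum_{k\in V}(1-\hat\Delta_g(i,k)/h)_+$. The bandwidth $\hat h$ is the smallest $h$ in the grid $\{16e_n2^j:j\ge0\}$ with $\hat m(h)>0$ and

$$
\frac{\sqrt{\log n}}{\hat m(h)}+\frac{\iota\,e_n}{h\sqrt{\hat m(h)}}\le h. \tag{1}
$$

Let $\hat\alpha_i$ be the probability vector on $V$ proportional to $(1-\hat\Delta_g(i,\cdot)/\hat h)_+$. For each observed period, put

$$
\hat P^{(w)}_{g,ij}=\sum_{k,l\in V}\hat\alpha_{ik}\hat\alpha_{jl}A^{(w)}_{g,kl}.
$$

**Step 1. Rank calibration.** Let $\hat F_g$ be the empirical distribution function of the $N_g^2$ numbers $\hat D_g(k,l)$, and let $\hat F_g^{-1}(p)=\min\{t:\hat F_g(t)\ge p\}$. Put the donor distances on the target's scale by

$$
\tilde D_g(k,l)=\hat F_G^{-1}\big(\hat F_g(\hat D_g(k,l))\big).
$$

**Step 2. Alignment.** Fix a donor $g$. For a coupling $\pi$ of the uniform laws on $[N_g]$ and $[N_G]$, define

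$$
\Gamma_\pi(k,i)^2=\sum_{l,j}\pi_{lj}\{\tilde D_g(k,l)-\hat D_G(i,j)\}^2,\qquad
\mathcal E(\pi)^2=\sum_{k,i}\pi_{ki}\Gamma_\pi(k,i)^2,
$$

and let $\sigma_\pi(i)$ minimize $\Gamma_\pi(\cdot,i)$. Thus $\mathcal E^2$ is the Gromov–Wasserstein objective for the calibrated distances, and $\sigma_\pi$ matches closest profiles.

Let $K=\lceil\sqrt{\log N}\rceil$. The *centers* of a set $B$ of individuals in one network are chosen as follows. Start with any member. Repeatedly add the remaining member whose smallest $\hat\Delta$ to those already chosen is largest. Stop when there are $K$ centers or $B$ is exhausted.

The anchors $a_1,\dots,a_K$ are the centers of the whole target network. Start with lists $B_s^0=[N_g]$ for $s\le K$. For $t=0,\dots,\lceil\log_2N\rceil$, do the following.

1. For each tuple $\mathbf k=(k_1,\dots,k_K)$ in which $k_s$ is a center of $B_s^t$, find a coupling $\pi_{\mathbf k}$ minimizing the linear objective $\sum_{k,i}\pi_{ki}\Lambda_{\mathbf k}(k,i)^2$, where
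$$
\Lambda_{\mathbf k}(k,i)=\max_{s\le K}|\tilde D_g(k,k_s)-\hat D_G(i,a_s)|.
$$
2. Let $\pi^t$ be the $\pi_{\mathbf k}$ with the smallest value of $\mathcal E$.
3. Set $B_s^{t+1}=\{k:\Gamma_{\pi^t}(k,a_s)\le2^{-t-1}\}$. Stop if one of these lists is empty.

Let $\hat\pi_g$ minimize $\mathcal E$ among the computed $\pi^t$, and set $\hat\sigma_g=\sigma_{\hat\pi_g}$.

**Step 3. Weights and imputation.** Put $\hat Q^{(w)}_{g,ij}=\hat P^{(w)}_{g,\hat\sigma_g(i)\hat\sigma_g(j)}$. Let $\hat\delta$ minimize $\|\hat P_G^{(0)}-\sum_{g<G}\delta_g\hat Q_g^{(0)}\|_{\mathrm F}$ over the probability simplex. The estimator is

$$
\hat P_G^{(1)}=\sum_{g<G}\hat\delta_g\hat Q_g^{(1)}.
$$

## 3 Population Problem

### 3.1 Assumptions

Define

$$
H_g(x,y)=\int f_g^{(0)}(x,u)f_g^{(0)}(y,u)\,d\mu(u),\qquad
D_g(x,y)=\|f_g^{(0)}(x,\cdot)-f_g^{(0)}(y,\cdot)\|^2_{L^2(\mu)},
$$

and write $D=D_G$. For a coupling $\pi$ of $\mu$ with itself, let

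$$
F(\pi)=\iint\{D(x,x')-D(y,y')\}^2\,d\pi(x,y)\,d\pi(x',y').
$$

Let $\mathcal T$ be the set of Borel bijections $T$ of $\Xi$ that preserve $\mu$ and satisfy $D(Tx,Ty)=D(x,y)$ for all $x,y$. Fix $L\ge1$.

**Assumption 2 (Regularity).** The set $\Xi$ is compact and convex with nonempty interior, and $\mu$ has a density on $\Xi$ with values in $[1/L,L]$. Each $f_g^{(w)}$ is symmetric, takes values in $[0,1]$, and is $L$-Lipschitz in each argument.

**Assumption 3 (Comonotone geometries).** For each $g<G$, $D=b_g\circ D_g$ for some nondecreasing $L$-Lipschitz function $b_g:\mathbb R\to\mathbb R$.

**Assumption 4 (Rigidity).**

(i) $f_g^{(w)}(Tx,Ty)=f_g^{(w)}(x,y)$ for all $g,w,x,y$ and all $T\in\mathcal T$.

(ii) Every coupling $\pi$ of $\mu$ with itself satisfies $\inf_{T\in\mathcal T}\int|Tx-y|^2d\pi\le L\,F(\pi)$.

**Assumption 5 (Convex hull).**

(i) For some $\delta^*$ in the simplex, $f_G^{(w)}=\sum_{g<G}\delta_g^*f_g^{(w)}$ for both $w$.

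(ii) If $\sum_{g<G}v_g=0$, then $\|\sum_{g<G}v_gf_g^{(1)}\|_\infty\le L\,\|\sum_{g<G}v_gf_g^{(0)}\|_{L^2(\mu\otimes\mu)}$.

Let $\mathcal M_1(L)$ be the class of models satisfying Assumptions 1–5. Let $\mathcal M_0(L)$ be the subclass with independent dyads.

### 3.2 Discussion of the Assumptions

Every model covered by Theorem 4 of Hsiang (2026) belongs to $\mathcal M_1(L)$ for some $L$. In the following list, the prefix H marks items of that paper.

- Assumption 1 is Assumption H1, read through the bijections of Assumption H5.
- Assumption 2 follows from H5(i)–(iii). The bounds on the mass of balls give the density bounds by Lebesgue differentiation.
- Assumption 3 follows from Lemma H-A.4(i) and the upper inequality in H6(i), after extending $b_g$ by constants. We do not need the lower inequality.
- Assumption 4(i) is equation H(41), a consequence of H4(ii) and continuity. Assumption 4(ii) is H6(ii).
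- Assumption 5(i) is H2 together with continuity.
- That theorem also requires $\underline V>0$, where $\underline V$ is the minimum of $\|\sum_{g<G}v_gf_g^{(0)}\|_{L^2(\mu\otimes\mu)}$ over zero-sum unit vectors $v$. This gives Assumption 5(ii) with $L\ge\sqrt{G-1}/\underline V$. Our version also allows redundant donors.

The next lemma concerns the distance between profiles,

$$
\gamma(x,y)=\|D(x,\cdot)-D(y,\cdot)\|_{L^2(\mu)}.
$$

Part (iii) is the reason a few anchors suffice.

**Lemma 1 (Profiles determine coordinates).** *Let Assumptions 2–4 hold and put $c_0=(8L)^{-1/2}$. For all $x,y\in\Xi$ and $g\le G$:*

*(i) $c_0|x-y|\le\gamma(x,y)\le2L|x-y|$. Every $T\in\mathcal T$ preserves $\gamma$, and hence is $(2L/c_0)$-Lipschitz.*

*(ii) $\frac{c_0}{4L}|x-y|\le\sup_u|H_g(x,u)-H_g(y,u)|\le L|x-y|$.*

*(iii) The function $u\mapsto H_g(x,u)-H_g(y,u)$ is $L^2|x-y|$-Lipschitz. If $Y$ is a finite $c_0/(4L^2)$-net of $\Xi$, then*
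$$
\max_{u\in Y}|D(x,u)-D(y,u)|\ge\tfrac{c_0}{2}|x-y|.
$$

## 4 Large Sample Theory

Throughout, $c$ and $C$ denote positive constants that depend only on $(\Xi,G,L)$. The same applies to constants in $O(\cdot)$ and $\asymp$. We take $N$ above a threshold that depends on the same quantities. Define

$$
r_\iota(N)=\begin{cases}(\log N/N^2)^{1/(2d+2)},&d\ge2,\\ (\log N/N^2)^{1/5},&d=1,\ \iota=1,\\ (\log N/N)^{1/2},&d=1,\ \iota=0,\end{cases}
\qquad
\eta_N=\begin{cases}(\log N/N)^{1/2},&d=1,\\ (\log N)^{3/4}N^{-1/2},&d=2,\\ (\log N/N)^{1/d},&d\ge3.\end{cases}
$$

In every case $e_N\le\eta_N\le r_\iota(N)$.

### 4.1 Decomposition of the Imputation Error

Let

$$
\begin{aligned}
R_{\rm denoise}&=\max_{\text{observed }(g,w)}\|\hat P_g^{(w)}-P_g^{(w)}\|_{\max},\\
R_{\rm align}&=\max_{g<G}\ \max_{w,i,j}\big|P^{(w)}_{g,\hat\sigma_g(i)\hat\sigma_g(j)}-f_g^{(w)}(\xi_{G,i},\xi_{G,j})\big|,\\
R_{\rm weight}&=\Big\|\sum_{g<G}(\hat\delta_g-\delta_g^*)f_g^{(0)}\Big\|_{L^2(\mu\otimes\mu)}.
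\end{aligned}
$$

The projection error satisfies

$$
|\hat Q^{(w)}_{g,ij}-f_g^{(w)}(\xi_{G,i},\xi_{G,j})|\le R_{\rm denoise}+R_{\rm align}. \tag{2}
$$

Averaging with the weights $\hat\delta$ and using Assumption 5 gives

$$
\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}\le R_{\rm denoise}+R_{\rm align}+L\,R_{\rm weight}. \tag{3}
$$

### 4.2 The Denoising Channel

**Proposition 1.** *For a model in $\mathcal M_\iota(L)$ and the estimator with switch $\iota$, we have $R_{\rm denoise}\le Cr_\iota(N)$ with probability at least $1-C/N$.*

The first term in (1) measures the noise of a two-sided average. The second bounds the effect of dependence between the periods. At the selected bandwidth, the second term can be of larger order than the first only when $d=1$.

### 4.3 The Misalignment Channel

**Proposition 2.** *Under Assumptions 1–4, the following hold for every donor $g$ with probability at least $1-C/N$.*

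*(i) Simultaneously for all couplings $\pi$,*
$$
\inf_{T\in\mathcal T}\max_{i\le N_G}|T\xi_{g,\sigma_\pi(i)}-\xi_{G,i}|\le C\{\mathcal E(\pi)+\eta_N\}.
$$

*(ii) $\mathcal E(\hat\pi_g)\le C\eta_N$.*

*On the same event, $R_{\rm align}\le C\eta_N$.*

Part (i) does not require $\pi$ to be optimal. It therefore applies to the output of any numerical solver, and bounds the worst misalignment in terms of the objective value actually reached.

### 4.4 The Weights Channel

**Proposition 3.** *Under Assumptions 1–5, with probability at least $1-C/N$,*
$$
R_{\rm weight}\le4R_{\rm denoise}+2R_{\rm align}+C\eta_N.
$$

### 4.5 Main Results

**Theorem 1 (Max norm rate).** *Let $\iota\in\{0,1\}$. There are $C$ and $N_0$, depending only on $(\Xi,G,L)$, such that for $N\ge N_0$ and every model in $\mathcal M_\iota(L)$, the estimator with switch $\iota$ satisfies*

$$
\mathbb P\Big(\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}>C\,r_\iota(N)\Big)\le\frac CN .
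$$

*The same bound holds for the largest projection error in (2) and, when $G\ge3$, for $\underline V\,\|\hat\delta-\delta^*\|_2$. The estimator uses $N_{\max}^{3+o(1)}$ arithmetic operations.*

**Theorem 2 (Lower bounds).** *Let $\Xi=[-1,1]^d$, $G\ge2$ and $N_1=\dots=N_G=N$. Put $\underline r_\iota(N)=r_\iota(N)$, except that $\underline r_1(N)=(N\log N)^{-2/5}$ when $d=1$. There are $L_0$ and $c>0$, depending only on $(d,G)$, such that for $L\ge L_0$, $\iota\in\{0,1\}$ and all large $N$,*

$$
\inf_{\tilde P}\ \sup_{\mathcal M_\iota(L)}\mathbb P\Big(\|\tilde P-P_G^{(1)}\|_{\max}\ge c\,\underline r_\iota(N)\Big)\ge\frac13,
$$

*where the infimum is over all estimators.*

The models used to prove Theorem 2 satisfy all hypotheses of Theorem 4 of Hsiang (2026), with constants that do not depend on $N$. The lower bounds therefore do not come from our weakening of those hypotheses.

# Appendix

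## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Since the graphons take values in $[0,1]$, $H_g$ is $L$-Lipschitz and $D_g$ is $2L$-Lipschitz in each argument. This gives the upper bounds in (i) and (ii).

**Proof of statement (i).** For any coupling $\pi$ of $\mu$ with itself, add and subtract $D(y,x')$ inside $F$. Minkowski's inequality gives $F(\pi)\le4\int\gamma^2d\pi$.

Let $\pi$ be the average of the diagonal coupling and an arbitrary coupling $\pi'$. Then $F(\pi)\le2\int\gamma^2d\pi'$. For every map $T$,

$$
\int|Tx-y|^2d\pi=\frac12\int\big(|Tx-x|^2+|Tx-y|^2\big)d\pi'\ge\frac14\int|x-y|^2d\pi'.
$$

Assumption 4(ii) therefore gives $\int|x-y|^2d\pi'\le8L\int\gamma^2d\pi'$.

Given two distinct points, let $\pi'$ exchange two sets of equal positive mass contained in small balls around them, and fix everything else. Divide by that mass and shrink the balls. Continuity of $\gamma$ gives the lower bound. Finally, $T\in\mathcal T$ preserves $\gamma$ because it preserves both $D$ and $\mu$.

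**Proof of statement (ii).** Call the supremum $\Delta$. Passing through $H_g(x,y)$ shows that $|H_g(x,x)-H_g(y,y)|\le2\Delta$. Moreover,

$$
D_g(x,u)-D_g(y,u)=H_g(x,x)-H_g(y,y)-2\{H_g(x,u)-H_g(y,u)\}. \tag{4}
$$

The right side is at most $4\Delta$ in absolute value. By Assumption 3, with $b_G$ the identity, $\gamma(x,y)\le4L\Delta$. Now apply (i).

**Proof of statement (iii).** The increment of the function between $u'$ and $u$ is

$$
\int\{f_g^{(0)}(x,v)-f_g^{(0)}(y,v)\}\{f_g^{(0)}(u,v)-f_g^{(0)}(u',v)\}\,d\mu(v),
$$

which is at most $L^2|x-y||u-u'|$ in absolute value. By (4) with $g=G$, the function $D(x,\cdot)-D(y,\cdot)$ is $2L^2|x-y|$-Lipschitz. Its sup norm is at least $\gamma(x,y)\ge c_0|x-y|$. Restricting to the net loses at most $c_0|x-y|/2$. ∎

### A.2 Sampling Errors

By Assumption 2, a ball of radius $\rho\le C$ centered in $\Xi$ has $\mu$-mass of order $\rho^d$.

We use Theorem 1.1 of García Trillos and Slepčev (2015). Let $d\ge2$, and consider a density bounded above and away from zero on a bounded connected open set with Lipschitz boundary. The empirical law of $n$ independent draws is then within $\infty$-Wasserstein distance $C\eta_n$ of the population law, except with probability $O(n^{-2})$. The constants depend only on the set and the density bounds. The interior of $\Xi$ is such a set.

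For $d=1$ the same conclusion follows from the Dvoretzky–Kiefer–Wolfowitz inequality, because the quantile function of $\mu$ is $L$-Lipschitz. From now on $\eta=C\eta_N$, with a sufficiently large fixed constant.

Define the oracle pseudo-distance by $\bar\Delta_g(i,i)=0$ and

$$
\bar\Delta_g(i,k)=\max_{l\ne i,k}|H_g(\xi_{g,i},\xi_{g,l})-H_g(\xi_{g,k},\xi_{g,l})|.
$$

**Lemma A.1.** *Under Assumptions 1–4, with probability at least $1-C/N$, the following hold in every network.*

*(i) A uniform index $l\in[N_g]$ can be coupled with $X\sim\mu$ so that $|\xi_{g,l}-X|\le\eta$. In particular, the sampled coordinates form an $\eta$-net of $\Xi$.*

*(ii) For all $i,k$, we have $|\hat\Delta_g(i,k)-\bar\Delta_g(i,k)|\le4e_{N_g}$ and*
$$
c|\xi_{g,i}-\xi_{g,k}|\le\bar\Delta_g(i,k)\le L|\xi_{g,i}-\xi_{g,k}|.
$$

*(iii) For all indices, $|\hat D_G(i,j)-D(\xi_{G,i},\xi_{G,j})|\le C\eta$ and $|\tilde D_g(k,l)-D(\xi_{g,k},\xi_{g,l})|\le C\eta$.*

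**Proof.** Statement (i) is the result just quoted.

**Proof of statement (ii).** Write $n=N_g$. Given $\xi_{g,i}$ and $\xi_{g,k}$, the products $A^{(0)}_{g,iu}A^{(0)}_{g,ku}$ for $u\in U\setminus\{i,k\}$ are independent Bernoulli variables with mean $H_g(\xi_{g,i},\xi_{g,k})$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$
\max_{i\ne k}|\hat H_g(i,k)-H_g(\xi_{g,i},\xi_{g,k})|\le\sqrt3\,e_n+2/|U|\le2e_n. \tag{5}
$$

This gives the first claim.

By (i), every ball of radius $2\eta$ centered in $\Xi$ contains at least $cN\eta^d\ge3$ sampled coordinates. At least one of them has an index other than $i$ and $k$. Lemma 1(ii)–(iii) now gives

$$
\Big(\frac{c_0}{4L}-2L^2\eta\Big)|\xi_{g,i}-\xi_{g,k}|\le\bar\Delta_g(i,k)\le L|\xi_{g,i}-\xi_{g,k}|.
$$

**Proof of statement (iii).** Each individual has another within distance $2\eta$. By (ii), the neighbor $i'$ of Step 0 satisfies $|\xi_{g,i}-\xi_{g,i'}|\le C\eta$. Together with (5), this shows that $\hat D_g$ estimates $D_g$ with uniform error $C\eta$. This proves the claim for the target.

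For a donor, Assumption 3 then gives $|b_g(\hat D_g(k,l))-D(\xi_{g,k},\xi_{g,l})|\le C\eta$. Glue the couplings in (i) for networks $g$ and $G$ along $X$, and draw two independent index pairs $(k,i)$ and $(l,j)$. Almost surely,

$$
|b_g(\hat D_g(k,l))-\hat D_G(i,j)|\le C\eta .
$$

The quantile functions of these two variables therefore differ by at most $C\eta$. Since $b_g$ is nondecreasing, they are $b_g\circ\hat F_g^{-1}$ and $\hat F_G^{-1}$. For fixed $(k,l)$, evaluate both at $p=\hat F_g(\hat D_g(k,l))$, for which $\hat F_g^{-1}(p)=\hat D_g(k,l)$. We obtain $|\tilde D_g(k,l)-b_g(\hat D_g(k,l))|\le C\eta$, which completes the proof. ∎

### A.3 Proof of Proposition 1

Fix an observed pair $(g,w)$ and drop these indices. Write $n=N_g$ and $x_i=\xi_{g,i}$. Let $\mathcal H$ be the set of grid values $h\le1$ with $m_h:=nh^d\ge\log^2n$. It has $O(\log n)$ elements. We first bound the error simultaneously for all $h\in\mathcal H$, and then consider $\hat h$.

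**The weights.** Let $\hat\alpha_i$ be the weights at bandwidth $h$. Let $\bar\alpha_i$ be the same weights with $\bar\Delta$ in place of $\hat\Delta$. Recall that $h\ge16e_n$. On the event of Lemma A.1, the two unnormalized kernels have these properties:

- both vanish outside $S_i=\{k\in V:|x_k-x_i|\le Ch\}$;
- both are at least $1/2$ when $|x_k-x_i|\le h/(4L)$;
- they differ by at most $4e_n/h$.

By Chernoff's bound, with probability at least $1-1/n$, for all $i$ and all $h\in\mathcal H$ we have $|S_i|\le Cm_h$, and at least $cm_h$ members of $V$ lie within $h/(4L)$ of $x_i$. Both normalizing sums are then of order $m_h$. They differ by at most $Cm_he_n/h$. Hence

$$
\hat m(h)\asymp m_h,\qquad
\|\hat\alpha_i\|_2+\|\bar\alpha_i\|_2\le\frac C{\sqrt{m_h}},\qquad
\|\hat\alpha_i-\bar\alpha_i\|_2\le\frac{Ce_n}{h\sqrt{m_h}}. \tag{6}
$$

**The bias.** Let $E$ be the $V\times V$ matrix with off-diagonal entries $A_{kl}-P_{kl}$ and zero diagonal. The omitted diagonal of $P$ contributes at most $\sum_k\hat\alpha_{ik}\hat\alpha_{jk}\le C/m_h$. By the Lipschitz property,

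$$
|\hat P_{ij}-P_{ij}|\le Ch+C/m_h+|\hat\alpha_i^\top E\hat\alpha_j|.
$$

**The noise.** For fixed vectors $\alpha$ and $\beta$, Hoeffding's inequality gives

$$
|\alpha^\top E\beta|\le C\sqrt{\log n}\,\|\alpha\|_2\|\beta\|_2 \tag{7}
$$

with conditional probability at least $1-n^{-5}$ given the coordinates.

Suppose first that dyads are independent. The $\hat\alpha_i$ use only links with an endpoint in $U$, so they are conditionally independent of $E$. Then (6) and (7) give $|\hat\alpha_i^\top E\hat\alpha_j|\le C\sqrt{\log n}/m_h$.

In general, write

$$
\hat\alpha_i^\top E\hat\alpha_j=\bar\alpha_i^\top E\bar\alpha_j+(\hat\alpha_i-\bar\alpha_i)^\top E\hat\alpha_j+\bar\alpha_i^\top E(\hat\alpha_j-\bar\alpha_j).
$$

The oracle weights depend only on the coordinates, so (7) bounds the first term by $C\sqrt{\log n}/m_h$.

For the other terms we use Corollary 4.4.8 of Vershynin (2018). A symmetric $s\times s$ matrix whose entries on and above the diagonal are independent, centered and bounded by one has operator norm at most $C(\sqrt s+t)$ with probability at least $1-4e^{-t^2}$. The set $S_i\cup S_j$ depends only on the coordinates. So the restriction of $E$ to this set has norm at most $C\sqrt{m_h}$, with conditional probability at least $1-n^{-5}$. By (6), the last two terms are at most $Ce_n/(h\sqrt{m_h})$. This step uses no independence between the periods.

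A union bound now gives, with probability at least $1-C/N$ and for all $h\in\mathcal H$,

$$
\max_{i,j}|\hat P_{ij}-P_{ij}|\le C\Big(h+\frac{\sqrt{\log n}}{m_h}+\frac{\iota\,e_n}{h\sqrt{m_h}}\Big). \tag{8}
$$

**The selected bandwidth.** For $h\in\mathcal H$, the left side of (1) divided by $h$ is of order

$$
\frac{\sqrt{\log n}}{nh^{d+1}}+\iota\,\frac{\sqrt{\log n}}{nh^{2+d/2}}.
$$

Both terms are at most one at $h=r_\iota(n)$. Thus, for a large constant $C^*\ge16$, condition (1) holds at the grid value in $[C^*r_\iota(n),2C^*r_\iota(n))$. This value belongs to $\mathcal H$.

Let $h_0=\min\mathcal H$. If the grid has values below $h_0$, then $m_{h_0}\le2^d\log^2n$, so $h_0\hat m(h_0)\to0$. Condition (1) requires $h\hat m(h)\ge\sqrt{\log n}$, and $\hat m$ is nondecreasing. So (1) fails at all those values.

Hence $\hat h\in\mathcal H$ and $\hat h\le Cr_\iota(n)$. By (1), (6) and (8), the error is at most $C\hat h\le Cr_\iota(N)$. ∎

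### A.4 Proof of Proposition 2

The proof has three ingredients.

- Lemma A.2 shows that a coupling with a small objective measures every profile distance accurately.
- Lemma A.3 shows that the centers of a list cover it at a finer scale.
- Lemma A.4 shows that a good match for the anchors yields a coupling with a small objective.

All arguments are deterministic on the event of Lemma A.1. Fix a donor, and write $x_k=\xi_{g,k}$ and $y_i=\xi_{G,i}$. For every $T\in\mathcal T$ and $y\in\Xi$, some $x_k$ lies within $\eta$ of $T^{-1}y$. By Lemma 1(i),

$$
\min_k\gamma(Tx_k,y)\le2L\eta. \tag{9}
$$

**Lemma A.2 (From the objective to every profile).** *For every coupling $\pi$ there is $T\in\mathcal T$ such that*
$$
\max_{k,i}|\Gamma_\pi(k,i)-\gamma(Tx_k,y_i)|\le C\{\mathcal E(\pi)+\eta\}.
$$

**Proof.** Draw $(l,j)\sim\pi$. Using the conditional laws from Lemma A.1(i), draw $X$ and $Y$, each with law $\mu$, so that $|X-x_l|\le\eta$ and $|Y-y_j|\le\eta$. Let $\bar\pi$ be the law of $(X,Y)$.

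Lemma A.1(iii) and Minkowski's inequality give $F(\bar\pi)^{1/2}\le\mathcal E(\pi)+C\eta$. By Assumption 4(ii), some $T\in\mathcal T$ satisfies

$$
\|TX-Y\|_{L^2}\le C\{\mathcal E(\pi)+\eta\}.
$$

The infimum need not be attained here, because $\eta>0$.

For every fixed $(k,i)$, the identity $D(x_k,X)=D(Tx_k,TX)$ gives

$$
\tilde D_g(k,l)-\hat D_G(i,j)=D(Tx_k,Y)-D(y_i,Y)+O(\eta+|TX-Y|).
$$

The left side has $L^2$ norm $\Gamma_\pi(k,i)$. The leading difference on the right has $L^2$ norm $\gamma(Tx_k,y_i)$. The triangle inequality completes the proof. ∎

**Lemma A.3 (Centers).** *Let $B$ be a set of individuals in one network whose coordinates have diameter at most $R$. Then each of these coordinates is within $C(RK^{-1/d}+\eta)$ of the coordinate of a center of $B$.*

**Proof.** We may assume $|B|>K$. Consider the individual who would be added next, and let $\rho$ be that individual's smallest $\hat\Delta$ to a center. The successive insertion distances are nonincreasing, so these $K+1$ individuals are pairwise at $\hat\Delta$-distance at least $\rho$.

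By a volume comparison, two of their coordinates are within $CRK^{-1/d}$ of each other. Lemma A.1(ii) gives $\rho\le C(RK^{-1/d}+\eta)$. Every member of $B$ has $\hat\Delta\le\rho$ to some center. A second application of Lemma A.1(ii) proves the claim. ∎

Apply Lemma A.3 to the whole target network. Since $K\to\infty$ and $\eta\to0$, the anchors form a $c_0/(4L^2)$-net of $\Xi$ for large $N$.

**Lemma A.4 (Anchors).** *If $\max_s|Tx_{k_s}-y_{a_s}|\le\rho$ for some $T\in\mathcal T$, then $\mathcal E(\pi_{\mathbf k})\le C(\rho+\eta)$.*

**Proof.** By Lemma A.1(iii) and the invariance of $D$,

$$
\Lambda_{\mathbf k}(k,i)=\max_s|D(Tx_k,y_{a_s})-D(y_i,y_{a_s})|+O(\rho+\eta).
$$

Lemma 1(iii) therefore gives

$$
\tfrac{c_0}2|Tx_k-y_i|-C(\rho+\eta)\le\Lambda_{\mathbf k}(k,i)\le2L|Tx_k-y_i|+C(\rho+\eta). \tag{10}
$$

Draw $X\sim\mu$. By Lemma A.1(i), we can attach a uniform donor index $k$ to $X$ and a uniform target index $i$ to $TX$. Since $T$ is Lipschitz, this coupling has $|Tx_k-y_i|\le C\eta$ on its support.

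Compare $\pi_{\mathbf k}$ with this coupling. Optimality and the upper bound in (10) give $\|\Lambda_{\mathbf k}\|_{L^2(\pi_{\mathbf k})}\le C(\rho+\eta)$. The lower bound then gives $\|Tx_k-y_i\|_{L^2(\pi_{\mathbf k})}\le C(\rho+\eta)$. Finally, Lemma A.1(iii) and the Lipschitz property of $D$ yield

$$
\mathcal E(\pi_{\mathbf k})\le C\eta+4L\|Tx_k-y_i\|_{L^2(\pi_{\mathbf k})}.\qquad\blacksquare
$$

We now prove the proposition.

**Proof of statement (i).** Take $T$ from Lemma A.2. By (9), $\min_k\Gamma_\pi(k,i)\le C\{\mathcal E(\pi)+\eta\}$ for every $i$. Lemma A.2 gives a bound of the same order for $\gamma(Tx_{\sigma_\pi(i)},y_i)$. Now apply Lemma 1(i).

**Proof of statement (ii).** Put $C_1=\max\{\operatorname{diam}\Xi,4/c_0\}$. Call round $t$ *good* if both of the following hold:

- the coordinates in each $B_s^t$ have diameter at most $C_12^{-t}$;
- for a single $T\in\mathcal T$, each $B_s^t$ contains some $k$ with $\gamma(Tx_k,y_{a_s})\le2L\eta$.

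Round $0$ is good by (9).

Suppose round $t$ is good. By Lemmas A.3 and 1(i), one of the tuples examined satisfies the hypothesis of Lemma A.4 with $\rho=C(2^{-t}K^{-1/d}+\eta)$. Thus

$$
\mathcal E(\pi^t)\le C(2^{-t}K^{-1/d}+\eta). \tag{11}
$$

By Lemma A.2 there are $T'\in\mathcal T$ and a constant $C_2\ge1$, not depending on $t$, such that

$$
\max_{k,i}|\Gamma_{\pi^t}(k,i)-\gamma(T'x_k,y_i)|+2L\eta\le C_2(2^{-t}K^{-1/d}+\eta).
$$

For large $N$ we have $K\ge(4C_2)^d$. If also $2^{-t}\ge4C_2\eta$, the right side is at most $2^{-t-1}$.

In that case $B_s^{t+1}$ contains the individual supplied by (9) for $T'$ and $y_{a_s}$. Every member $k$ of $B_s^{t+1}$ has $\gamma(T'x_k,y_{a_s})\le2^{-t}$. Any two members therefore satisfy $c_0|x_k-x_l|\le\gamma(x_k,x_l)\le2^{1-t}$, so $|x_k-x_l|\le C_12^{-t-1}$. Hence no list is empty, and round $t+1$ is good.

By induction, the first round with $2^{-t}<4C_2\eta$ is good. It occurs by round $\lceil\log_2N\rceil$, because $\eta\ge N^{-1/2}$. At that round (11) gives $\mathcal E(\pi^t)\le C\eta$, which proves (ii).

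The bound on $R_{\rm align}$ follows from (i) and (ii), since each $f_g^{(w)}$ is Lipschitz and invariant under $\mathcal T$. ∎

### A.5 Proofs of Proposition 3 and Theorem 1

**Proof of Proposition 3.** Divide the Frobenius criterion of Step 3 by $N_G$. By (2) and Assumption 5(i), its value at any $\delta$ is within $2R_{\rm denoise}+R_{\rm align}$ of the root mean square of $\sum_g(\delta_g-\delta_g^*)f_g^{(0)}$ over the pairs $(\xi_{G,i},\xi_{G,j})$. This root mean square is zero at $\delta^*$. It is therefore at most $4R_{\rm denoise}+2R_{\rm align}$ at $\hat\delta$.

The function $\sum_g(\hat\delta_g-\delta_g^*)f_g^{(0)}$ is $2L$-Lipschitz in each argument. By Lemma A.1(i), its root mean square is within $4L\eta$ of its $L^2(\mu\otimes\mu)$ norm. ∎

**Proof of Theorem 1.** Insert Propositions 1–3 into (2) and (3), and use $\eta_N\le r_\iota(N)$. For the weights, $\underline V\|\hat\delta-\delta^*\|_2\le R_{\rm weight}$ by definition.

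Steps 0, 1 and 3 take $O(N_{\max}^3)$ operations, since the quadratic program has fixed dimension. Step 2 solves $O(K^K\log N)=N^{o(1)}$ linear transport problems. Orlin (1993) solves an uncapacitated minimum cost flow problem with $n$ nodes and $m$ arcs in $O(n\log n\,(m+n\log n))$ operations, so each takes $O(N_{\max}^3\log N_{\max})$. After expanding the square, each matrix $\Gamma_\pi$ is obtained from two matrix products. The total is $N_{\max}^{3+o(1)}$. ∎

## B Proof of Theorem 2

We use two standard testing bounds.

- *Fano.* If $M$ laws each have Kullback–Leibler divergence at most $\kappa$ from a common law, every test among them has average error probability at least $1-(\kappa+\log2)/\log M$.
- *Le Cam.* Every test between two laws at total variation distance $\tau$ has average error probability at least $(1-\tau)/2$.

Revealing extra information to the estimator can only make a lower bound harder to prove, so we do this freely. Below, $\varepsilon\in(0,1)$ is a small constant depending on $(d,G)$. The constants $C$ do not depend on $\varepsilon$.

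### B.1 A Family of Admissible Models

Let $\mu$ be uniform on $[-1,1]^d$ and put $J=d+G-1$. The functions

$$
\phi_j(x)=\sqrt3\,x_j\quad(j\le d),\qquad \phi_{d+g}(x)=\sqrt2\cos(\pi gx_1)\quad(g<G)
$$

are centered and orthonormal. Put $\lambda_j=j/(12J^2)$. Let $s_{gj}=-1$ if $j=d+g$, and $s_{gj}=1$ otherwise. Define

$$
f_g^{(0)}(x,y)=\frac12+\sum_{j\le J}s_{gj}\lambda_j\phi_j(x)\phi_j(y)\quad(g<G),\qquad f_G^{(0)}=f_1^{(0)}.
$$

These functions take values in $[1/4,3/4]$. A *sign change* is a map that reverses the signs of some coordinates.

**Lemma B.1.** *Let $f:\Xi^2\to[0,1]$ be symmetric, $1$-Lipschitz in each argument, and unchanged when the same sign change is applied to both arguments. Set $f_1^{(1)}=f_G^{(1)}=f$, and $f_g^{(1)}=1/2$ for the other donors. Then Assumptions 2–5 hold with a constant $L_0(d,G)$. So do the population hypotheses of Theorem 4 of Hsiang (2026).*

**Proof.** Put $\Phi=(\lambda_j\phi_j)_{j\le J}$. Every network has $D_g(x,x')=|\Phi(x)-\Phi(x')|^2$, which is at least $3\lambda_1^2|x-x'|^2$. Thus $b_g$ is the identity and $D$ separates points.

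The convex hull condition holds with all weight on the first donor. For zero-sum $v$,

$$
\sum_gv_gf_g^{(0)}=-2\sum_gv_g\lambda_{d+g}\,\phi_{d+g}\otimes\phi_{d+g}.
$$

This has norm at least $2\lambda_1\|v\|_2$, which gives Assumption 5(ii) and $\underline V>0$. Only rigidity remains.

Let $(x,y)$ and $(x',y')$ be independent draws from a coupling $\pi$. Let $X,Y,X',Y'$ be their images under $\Phi$. Then

$$
D(x,x')-D(y,y')=(|X|^2-|Y|^2)+(|X'|^2-|Y'|^2)-2(X^\top X'-Y^\top Y').
$$

Since $X$ and $Y$ are centered, the last term is orthogonal to the first two. Put $\theta_j=\lambda_j^2$ and $R_{jl}=\mathbb E\,\phi_j(x)\phi_l(y)$. We obtain

$$
F(\pi)\ge8\Big(\sum_j\theta_j^2-\sum_{j,l}\theta_j\theta_lR_{jl}^2\Big)
=8\sum_j\theta_j^2\Big(1-\frac12\sum_l(R_{jl}^2+R_{lj}^2)\Big)+4\sum_{j\ne l}(\theta_j-\theta_l)^2R_{jl}^2.
$$

By Bessel's inequality, every row sum and column sum of $(R_{jl}^2)$ is at most one. The $\theta_j$ are positive and distinct. Hence

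$$
F(\pi)\ge c\Big(J-\sum_{j,l}R_{jl}^2+\sum_{j\ne l}R_{jl}^2\Big)=c\sum_j(1-R_{jj}^2).
$$

Let $S$ be the sign change that reverses coordinate $j\le d$ exactly when $R_{jj}<0$. Then

$$
\mathbb E|Sx-y|^2=\frac23\sum_{j\le d}(1-|R_{jj}|)\le C\,F(\pi).
$$

A sign change maps each $\phi_j$ to $\pm\phi_j$. It therefore belongs to $\mathcal T$ and preserves every graphon in the model. This proves Assumption 4(ii).

The last display also shows that a coupling with $F(\pi)=0$ is carried by a sign change, which is the rigidity condition H4(ii). In particular, each $T\in\mathcal T$ equals a sign change almost everywhere. Since $T$ preserves $D$, it is continuous, so equality holds everywhere. This proves Assumption 4(i). ∎

### B.2 The Case $d\ge2$

Take the two periods to be conditionally independent, so that the models lie in both classes. Let $h=\varepsilon(\log N/N^2)^{1/(2d+2)}$. Let $z$ range over a grid in $[h,1-h]^d$ with spacing $2h$ and $M\asymp h^{-d}$ points. Define

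$$
\psi_z(x)=\Big(1-\max_j\big||x_j|-z_j\big|/h\Big)_+,\qquad f_z(x,y)=\frac12+\frac h4\,\psi_z(x)\psi_z(y).
$$

Lemma B.1 applies to each $f_z$. Reveal all coordinates.

Compared with the model $f=1/2$, only post-intervention links of the first donor change. A given link probability changes with probability at most $(2h)^{2d}$, and then by at most $h/4$. The divergence from that model is therefore at most

$$
CN^2h^{2d+2}=C\varepsilon^{2d+2}\log N.
$$

Since $\log M\ge c\log N$, for small $\varepsilon$ every test for $z$ has average error probability at least $1/2$.

The quantity $Nh^d$ grows polynomially. So with probability tending to one, every $z$ has two target individuals with $\psi_z\ge1/2$. On this event, the estimands for different $z$ are at least $h/16$ apart in max norm. An estimator with error below $h/32$ then identifies $z$. This proves the theorem for $d\ge2$.

### B.3 The Case $d=1$, $\iota=0$

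Take conditionally independent periods and $f(x,y)=(1+|x|+|y|)/4$. Choose $h\asymp\varepsilon(\log N/N)^{1/2}$ with $1/h$ an even integer. Let $\tau$ exchange the intervals $(2jh,(2j+1)h)$ and $((2j+1)h,(2j+2)h)$ of $[0,1]$ by translation, and extend it to $[-1,1]$ as an odd function. Then $\tau$ preserves $\mu$, and almost everywhere it changes both $x$ and $|x|$ by exactly $h$.

Draw $z_1,\dots,z_N$ independently from $\mu$, and draw an independent index $I$ uniformly from $[N-1]$. Set $\xi_{G,I}=\tau(z_I)$ and $\xi_{G,i}=z_i$ for $i\ne I$. These coordinates are independent with law $\mu$, as Assumption 1 requires.

Reveal $z$ and all donor data. The index $I$ remains uniform. For each value of $I$, the target's observed network differs in law from the network generated by $z$ only in the $N-1$ links of one individual. Each of those probabilities changes by $O(h)$. The divergence is thus at most $CNh^2\le C\varepsilon^2\log N$. For small $\varepsilon$, every test for $I$ fails with probability at least $1/2$.

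The estimand under $I=i$ differs by $h/4$, at entry $(i,N)$, from the estimand under any other value of $I$. An estimator with error below $h/8$ identifies $I$. This proves the claim.

### B.4 The Case $d=1$, $\iota=1$

We construct two models whose counterfactuals differ. In each, we couple the periods so that certain individuals' earlier links are almost independent of their later links once their coordinates are integrated out. The data then cannot separate the models.

**The two models.** Let $h=\varepsilon(N\log N)^{-2/5}$ and define

$$
u(x)=\sin(2\pi|x|/h)\,\mathbf 1\{|x|\le h\},\qquad v(x)=\Big(1-\big||x|-\tfrac12\big|/h\Big)_+,
$$

$$
f_\pm(x,y)=\frac12\pm\frac h8\{u(x)v(y)+v(x)u(y)\}.
$$

Lemma B.1 applies to both. Write $x_k$ for the coordinates in the first donor, and let

$$
\mathcal I=\{k:|x_k|\le h\},\qquad \mathcal J=\{l:v(x_l)>0\}.
$$

These sets are disjoint. With probability tending to one, both have at most $3Nh$ members. Outside this event, let the periods be conditionally independent. We work on the event from now on.

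Reveal $\mathcal I$, the coordinates $x_l$ for $l\notin\mathcal I$, and all coordinates in the other networks. The remaining $x_k$ are independent and uniform on $[-h,h]$.

For $k\in\mathcal I$, let $\mathbf a_k$ list the period-$0$ links from $k$ to individuals outside $\mathcal I$. Let $\mathbf b_k$ list the period-$1$ links from $k$ to $\mathcal J$. Given $x_k=x$, Assumption 1 prescribes product Bernoulli laws $p_x(\mathbf a)$ and $q_x(\mathbf b)$ for these vectors.

Let $\bar p$ and $\bar q$ be the averages of these laws over $x\in[-h,h]$. Neither depends on the sign of the model. For $\bar q$, this is because $u(x)$ and $-u(x)$ have the same distribution.

**A signed coupling.** Write $\dot p_x$ for the derivative in $x$, and put

$$
W_x(\mathbf b)=\int_{-h}^x\{q_t(\mathbf b)-\bar q(\mathbf b)\}\,dt,\qquad
j_x(\mathbf a,\mathbf b)=p_x(\mathbf a)q_x(\mathbf b)+\dot p_x(\mathbf a)W_x(\mathbf b).
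$$

Since $W_{-h}=W_h=0$, integration by parts gives

$$
\frac1{2h}\int_{-h}^hj_x(\mathbf a,\mathbf b)\,dx=\bar p(\mathbf a)\,\bar q(\mathbf b). \tag{12}
$$

We can write $j_x=p_xq_x(1+S_xY_x)$, where $S_x=\dot p_x/p_x$ and $Y_x=W_x/q_x$. These factors have mean zero under $p_x$ and $q_x$, respectively. So $j_x$ has the form studied by Sarmanov (1966), and its marginals are $p_x$ and $q_x$. It may take negative values, which we now remove.

**Truncation.** Expectations in this step are under $p_x\otimes q_x$. The score $S_x$ is a sum of at most $N$ independent, centered, bounded terms. Hence $|S_x|\le CN$, and by Hoeffding's inequality the set $\mathcal A_x=\{|S_x|\le C\sqrt{N\log N}\}$ has probability at least $1-N^{-4}$. It follows that

$$
\mathbb E|S_x|\mathbf 1_{\mathcal A_x^c}\le CN^{-3}. \tag{13}
$$

Next let $Z=\sum_{l\in\mathcal J}(2b_l-1)v(x_l)$, where $b_l$ are the entries of $\mathbf b$. Under every $q_t$, its mean is at most $Nh^2\le\sqrt{Nh}$ in absolute value. The set $\mathcal B=\{|Z|\le C\sqrt{Nh\log N}\}$ therefore has probability at least $1-N^{-4}$ under every $q_t$. We have

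$$
2^{|\mathcal J|}q_t(\mathbf b)=\prod_{l\in\mathcal J}\Big\{1\pm\frac h4\,u(t)(2b_l-1)v(x_l)\Big\}.
$$

So on $\mathcal B$, uniformly in $t$,

$$
\big|\log\{2^{|\mathcal J|}q_t(\mathbf b)\}\big|\le h|Z|+|\mathcal J|h^2\le C\sqrt{Nh^3\log N}\to0 .
$$

Together with the definition of $W_x$, these bounds give

$$
|Y_x|\mathbf 1_{\mathcal B}\le Ch\sqrt{Nh^3\log N},\qquad
\mathbb E|Y_x|\mathbf 1_{\mathcal B^c}\le4hN^{-4},\qquad
\mathbb E|Y_x|\le4h. \tag{14}
$$

Let $\tilde S_x$ and $\tilde Y_x$ be $S_x\mathbf 1_{\mathcal A_x}$ and $Y_x\mathbf 1_{\mathcal B}$ with their means subtracted. For small $\varepsilon$,

$$
|\tilde S_x\tilde Y_x|\le CNh^{5/2}\log N=C\varepsilon^{5/2}\le1.
$$

Hence $\tilde j_x=p_xq_x(1+\tilde S_x\tilde Y_x)$ is a probability law whose marginals are exactly $p_x$ and $q_x$. By (13) and (14),

$$
\|\tilde j_x-j_x\|_1\le\mathbb E|\tilde S_x-S_x|\;\mathbb E|\tilde Y_x|+\mathbb E|S_x|\;\mathbb E|\tilde Y_x-Y_x|\le CN^{-3}. \tag{15}
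$$

**The joint law.** Given all coordinates, draw $(\mathbf a_k,\mathbf b_k)$ from $\tilde j_{x_k}$, independently over $k\in\mathcal I$. Draw all other links independently. Within each period, the links are then independent with the prescribed means. Both models satisfy Assumption 1 and belong to $\mathcal M_1(L_0)$.

**The observed laws are close.** For $|x|,|y|\le h$, we have $f_1^{(0)}(x,y)=f_1^{(0)}(0,0)+O(h^2)$. Replace the probabilities of the period-$0$ links inside $\mathcal I$ by $f_1^{(0)}(0,0)$. The resulting divergence is at most $C|\mathcal I|^2h^4\le CN^2h^6\to0$. By Pinsker's inequality, the joint law changes by $o(1)$ in total variation.

After this replacement, the observed data depend on the hidden coordinates and on the sign only through the pairs $(\mathbf a_k,\mathbf b_k)$. Given the revealed information, these pairs are independent. By (12) and (15), each has a law within $CN^{-3}$ of $\bar p\otimes\bar q$, under either sign. The laws of all observed and revealed data under the two models are therefore at total variation distance $o(1)$.

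**The estimands are separated.** With probability tending to one, the target has individuals $i$ and $j$ with $u(\xi_{G,i})\ge1/2$ and $v(\xi_{G,j})\ge1/2$. The two estimands then differ by at least $h/16$ at entry $(i,j)$. By Le Cam's bound, every estimator has error at least $h/32$ with probability at least $1/2-o(1)$ under one of the two models. This completes the proof of Theorem 2. ∎
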